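# Sharp Sample-Size Laws for Optimally Tuned Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sifaou, Kammoun and Alouini observed numerically that optimally tuned support vector regression (SVR) always gains from more data, and that soft SVR competes well with ridge regression. We determine how far these observations hold. Our main tool is a necessary and sufficient one-dimensional condition for tuned soft SVR with $\gamma n$ samples to be asymptotically as accurate as a given family of convex losses with $n$ samples, over all Gaussian designs, signals and convex penalties. It yields two sharp constants, valid for every noise law of finite variance. Doubling the sample never hurts tuned soft SVR, whereas any smaller increase can. With $9n/(2+\sqrt2)\approx2.64n$ samples, tuned soft SVR is at least as accurate as tuned penalized least squares and Huber regression with $n$ samples, and no smaller ratio suffices. In the original isotropic model, we prove that the tuned soft SVR risk is monotone for every noise law. The tuned hard SVR risk is monotone for symmetric log-concave noise, but returns exactly to the null risk under heavy tails.

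## I. Introduction

**Motivation.** The work [1] computed the limiting risks of hard SVR (H-SVR) and soft SVR (S-SVR) for isotropic Gaussian features. Its two practical conclusions come from plotting these limits. The first is that tuning the tube width $\epsilon$ and the constant $C$ makes the risk decrease with the sample size. The second is that tuned S-SVR loses little to ridge regression under mild noise and gains much under impulsive noise. Neither conclusion is proved there, and correlated features are left open.

Both conclusions concern one question: how many samples does tuned SVR need to match an estimator that uses $n$ samples? The competitor is SVR itself in the first case and ridge regression in the second. We answer this question with no restriction on the dimension or the covariance spectrum.

**Contributions.**

1. We reduce the comparison of S-SVR with any family of convex losses to a scalar inequality involving only the noise law (Theorem 1).
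2. We prove that doubling the sample never hurts tuned S-SVR, and that the factor 2 is optimal. For symmetric log-concave noise and Gaussian scale mixtures, every increase is safe (Theorem 2).
3. We find the exact worst-case sample cost of S-SVR relative to the squared and Huber losses (Theorem 3).
4. In the model of [1], we prove the monotonicity claim for S-SVR and show that correlated features can break it (Theorem 4). For H-SVR, we prove the claim for symmetric log-concave noise and disprove it for heavy tails (Theorem 5).

**Related works.** Monotonicity of tuned ridge regression was proved by Nakkiran et al. [2] for isotropic features and, asymptotically, by Patil and Du [3] for general covariances. Both proofs use the closed form of ridge regression. Other estimators can be made monotone by tuning a subsample size [4], [5], but this changes the estimator.

The limiting risk of convex M-estimators is characterized in [6]–[9], and the pair $(s,q)$ used below appears in those fixed-point equations. The best convex loss for an isotropic ridge penalty is studied in [10]. Canatar and Chung [11] treat correlated features for the squared $\epsilon$-insensitive loss by the replica method. Theorem 3 is in the spirit of the Hodges–Lehmann efficiency bound [12]. The fixed-dimensional efficiency of SVR is studied in [13].

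Our proofs use Gordon's inequality [14], [15]. The use of a concave local Gaussian width comes from Chatterjee [16], and Han [17] obtained exact risks for least squares under general convex constraints. Our treatment of the loss in $L^2$ is close to that of Bellec and Koriyama [18].

## II. Problem formulation

The data are i.i.d. pairs satisfying
$$y_i=\beta_\star^Tx_i+\xi_i,\qquad x_i\sim\mathcal N(0,\Sigma),\quad \Sigma\succ0,$$
where $x_i\in\mathbb R^p$ is independent of $\xi_i$. The prediction risk is $\mathcal R(w)=\|\Sigma^{1/2}(w-\beta_\star)\|^2$.

A *loss* is a convex function $\rho:\mathbb R\to[0,\infty)$ with $\rho(0)=0$ and $\rho(z)\to\infty$ as $|z|\to\infty$. A *penalty* is a closed proper convex function $\Omega$ on $\mathbb R^p$ with a unique minimizer $w_0$. Standard SVR uses $\Omega=\frac12\|w\|^2$. We consider
$$\hat w\in\arg\min_w\ \Omega(w)+\frac Cn\sum_{i=1}^n\rho(y_i-w^Tx_i),\qquad C\ge0.\tag{1}$$

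**Tuned risk.** For a family $\mathcal A$ of losses, $R_n^{\mathcal A}$ is the infimum of $\mathcal R(\hat w)$ over $\rho\in\mathcal A$, $C$ and the minimizers in (1). For $0\le a<b\le\infty$, put
$$\psi_{a,b}(z)=\operatorname{sign}(z)\min\{(|z|-a)_+,\,b-a\}.$$
We use the following families.

- $\mathrm S$ consists of the losses $\rho_\epsilon(z)=(|z|-\epsilon)_+$, $\epsilon\ge0$. The family $\mathrm S_\epsilon=\{\rho_\epsilon\}$ tunes only $C$.
- $\mathrm Q$ consists of the losses with $\rho'=\psi_{a,b}$. It contains the squared, Huber and squared $\epsilon$-insensitive losses.
- $\mathrm H$ denotes H-SVR, which minimizes $\Omega$ subject to $|y_i-w^Tx_i|\le\epsilon$ for all $i$. Its tuned risk is the infimum over feasible $\epsilon$.

**Profiles.** For $r>0$, let $V_r=\xi+rG$, where $G$ is an independent standard Gaussian. The *scores* of $\rho$ are the functions $\psi=\mathrm{id}-\operatorname{prox}_{\kappa\rho}$, $0<\kappa\le\infty$. For $\kappa=\infty$, the proximal map is the projection onto $\{\rho=0\}$. The *profile* $\mathcal P_r(\mathcal A)$ is the set of pairs
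$$(s,q)=\big(\mathbb E\psi'(V_r),\ \mathbb E\psi(V_r)^2\big)$$
over all scores of losses in $\mathcal A$. Always $0<s\le1$ and $0<q\le\mathbb EV_r^2$.

The scores of $\rho_\epsilon$ are the functions $\psi_{\epsilon,\epsilon+\kappa}$. With $\bar F(t)=\mathbb P(|V_r|>t)$, the profile of $\mathrm S$ therefore consists of the pairs
$$s(a,b)=\bar F(a)-\bar F(b),\qquad q(a,b)=\int_a^b2(t-a)\bar F(t)\,dt.$$
We call these the *mass* and *energy* of the *window* $[a,b]$. The windows of $\mathrm S_\epsilon$ have $a=\epsilon$. We define the profile of $\mathrm H$ by the windows with $b=\infty$.

For these three families, let $M_r^{\mathcal A}(s)$ be the least energy of a window of mass $s$. Set it to $0$ at $s=0$ and to $\infty$ if there is no such window, and write $M_r=M_r^{\mathrm S}$. It is nondecreasing in $s$. It is lower semicontinuous in $(r,s)$, since mass and energy are continuous and $\{0\le a\le b\le\infty\}$ is compact.

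## III. Main results

**Assumption 1.** The noise law is fixed, with $0<\sigma^2:=\mathbb E\xi^2<\infty$. The problem $(p,\Sigma,\beta_\star,\Omega)$ depends arbitrarily on $n$, except that $\mathcal R(w_0)$ stays bounded.

Fix a noise law and $\gamma\ge1$. We say that S-SVR *dominates $\mathcal A$ at ratio $\gamma$* if
$$R_m^{\mathrm S}\le R_n^{\mathcal A}+o_P(1)$$
for every such sequence of problems, whenever $m/n\to\gamma$. Both risks refer to the $n$th problem, and the two samples may be coupled in any way.

### A. Soft SVR

**Theorem 1 (Comparison criterion).** *S-SVR dominates a family $\mathcal A$ at ratio $\gamma\ge1$ if and only if*
$$\gamma M_r(s/\gamma)\le q\qquad\text{for all }r>0\text{ and }(s,q)\in\mathcal P_r(\mathcal A).\tag{2}$$

**Theorem 2 (Doubling law).**

*(a) For every noise law, S-SVR dominates itself at every ratio $\gamma\ge2$.*

*(b) Let $1<\gamma<2$ and $1<c<4/\gamma^2$. There are a symmetric three-point noise law and a sequence of problems such that $R_n^{\mathrm S}\le1+o_P(1)$, while $R_m^{\mathrm S}\ge c-o_P(1)$ when $m/n\to\gamma$.*

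*(c) If the noise is symmetric and log-concave, or is a scale mixture of centered Gaussians, then S-SVR dominates itself at every ratio $\gamma\ge1$.*

**Remark 1.** By (b), one percent more data can multiply the tuned risk by 3.9. Part (c) covers Gaussian, Laplace and uniform noise, as well as the Student noise used in [1].

**Theorem 3 (Sample cost of S-SVR).** *Let*
$$\gamma_\star=\frac9{2+\sqrt2}=2.636\ldots$$
*For every noise law, S-SVR dominates $\mathrm Q$ at every ratio $\gamma\ge\gamma_\star$. For each $\gamma\in[1,\gamma_\star)$, there is a symmetric five-point noise law for which S-SVR does not dominate even the squared loss at ratio $\gamma$.*

The *isotropic model* is that of [1]: $\Sigma=I_p$, $\Omega=\frac12\|w\|^2$, $\|\beta_\star\|\to\beta>0$ and $n/p\to\delta\in(0,\infty)$.

**Theorem 4 (Quadratic penalty).**

*(a) In the isotropic model, for $\mathcal A\in\{\mathrm S,\mathrm S_\epsilon,\mathrm H\}$, the tuned risk converges in probability to*
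$$\overline R^{\mathcal A}(\delta)=\inf\Big\{t^2:\ t>0,\ \min_{0\le d\le1}\big[(1-d)^2\beta^2+\delta M_t^{\mathcal A}(d/\delta)\big]\le t^2\Big\}.\tag{3}$$

*(b) For every noise law and every $\epsilon\ge0$, both $\overline R^{\mathrm S}$ and $\overline R^{\mathrm S_\epsilon}$ are nonincreasing in $\delta$.*

*(c) Isotropy cannot be dropped. There is a sequence with $\Omega=\frac12\|w\|^2$, $p$ proportional to $n$ and two fixed covariance eigenvalues such that $R_n^{\mathrm S}\le2.501+o_P(1)$, while $R_m^{\mathrm S}\ge2.51-o_P(1)$ when $m/n\to5/4$.*

**Remark 2.** Our tuned risk allows the parameters to depend on the sample. In the isotropic model this gains nothing: (3) is also the infimum of the fixed-parameter limits computed in [1]. See Appendix D.

### B. Hard SVR

**Theorem 5.** *Consider the isotropic model.*

*(a) If the noise is symmetric and log-concave, then $\overline R^{\mathrm H}$ is nonincreasing.*

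*(b) Suppose that $\xi$ is unbounded and $\mathbb P(|\xi|>x+1)/\mathbb P(|\xi|>x)\to1$ as $x\to\infty$. Then $\overline R^{\mathrm H}(\delta)=\beta^2$ for all sufficiently large $\delta$, whereas $\overline R^{\mathrm H}(\delta)<\beta^2$ for $0<\delta<1-\sigma^2/\beta^2$.*

**Remark 3.** Part (b) shows that tuned H-SVR is not monotone under Student noise when $\beta>\sigma$. It also shows that the decreasing H-SVR curve plotted in [1] for ten degrees of freedom must eventually climb back to the null risk.

## IV. Conclusion

Optimal tuning makes S-SVR monotone in the isotropic model for every noise law, and for all covariances and penalties under the usual noise laws. Without such assumptions, the exact guarantee is that doubling the data does not hurt. H-SVR has no such guarantee under heavy tails.

The results assume Gaussian features and oracle tuning. Their errors are additive, so they are informative when the risk is of constant order. The examples proving sharpness of $2$ and $\gamma_\star$ use a specially constructed penalty. For the quadratic penalty with arbitrary covariance, the best replacement for the factor 2 lies in $[5/4,2]$, and we have not determined it.

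## Appendix A. Gaussian comparison framework

Let $X\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $h\in\mathbb R^p$ have independent standard Gaussian entries. For $\mathcal V\subset\mathbb R^p\times\mathbb R^k$, compact $\mathcal U\subset\mathbb R^n$ and continuous $f=f(v,z,u)$, Gordon's inequality states that
$$\mathbb P\Big(\inf_{(v,z)\in\mathcal V}\max_{u\in\mathcal U}[u^TXv+f]<c\Big)\le2\,\mathbb P\Big(\inf_{(v,z)\in\mathcal V}\max_{u\in\mathcal U}\big[\|v\|g^Tu-\|u\|h^Tv+f\big]\le c\Big).\tag{4}$$
No convexity is needed. The case of compact $\mathcal V$ with $k=0$ is in [14], [15]. For finite $\mathcal V$, apply that case to the vectors $(v,\eta z)$ and let $\eta\to0$. Then exhaust a countable dense subset of a general $\mathcal V$. Transposing $X$ and changing signs gives the corresponding upper-tail bound for $\sup_u\min_v$.

From now on, put $v=\Sigma^{1/2}(\beta_\star-w)$ and regard $\Omega$ as a function of $v$. The risk is $\|v\|^2$, and the residual vector is $\boldsymbol\xi+Xv$.

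**The penalty.** Let $K_\omega=\{\Omega\le\omega\}$, a compact convex set, and let $B_r=\{\|v\|\le r\}$. Define
$$W(r,\omega)=\mathbb E\max_{v\in K_\omega\cap B_r}h^Tv,$$
with value $-\infty$ if the set is empty. Where it is finite, $W$ is nonnegative, nondecreasing in each variable and jointly concave.

**The loss.** For $\theta=(\rho,\ell)$ with $\ell\ge0$, define
$$D_\theta=\Big\{z\in\mathbb R^n:\frac1n\sum_i\rho(z_i)\le\ell\Big\},\qquad T_\theta(r)=\inf\{\|V_r-Z\|_{L^2}:\mathbb E\rho(Z)\le\ell\}.$$
As a distance to a closed convex set, $T_\theta$ is convex and 1-Lipschitz. It is even, hence nondecreasing for $r\ge0$, and $T_\theta(r)\le\sigma+r$. For $\mathrm H$ we use only $\theta=(\rho_\epsilon,0)$. To *relax* $\theta$ means to increase $\ell$, or to increase $\epsilon$ in the case of $\mathrm H$.

**Lemma 6.** *Fix $r>0$ and a family $\mathcal A$.*

*(a) As $\theta$ ranges over the parameters with $T_\theta(r)>0$, the pair $\big(T_\theta(r)T_\theta'(r)/r,\ T_\theta(r)^2\big)$ ranges over $\mathcal P_r(\mathcal A)$.*

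*(b) Under relaxation, $T_\theta(r)$ decreases continuously to zero, strictly while it is positive.*

*(c) If $T_\theta(r)>0$, then $T_\theta(t)>T_\theta(r)+(t-r)T_\theta'(r)$ for every $t>r$.*

*Proof.* By its pointwise minimizing property, $Z=\operatorname{prox}_{\kappa\rho}(V_r)$ is the projection of $V_r$ for the level $\ell=\mathbb E\rho(Z)$. We have $\rho(Z)\le\min\{\rho(V_r),V_r^2/(2\kappa)\}$. Hence, as $\kappa$ decreases from $\infty$ to $0$, this level moves continuously from $0$ to $\mathbb E\rho(V_r)$, and $T_\theta(r)^2=\mathbb E\psi(V_r)^2$ moves continuously to $0$. Differentiating the squared distance and integrating by parts gives
$$T_\theta(r)T_\theta'(r)=\mathbb E[G\psi(V_r)]=r\,\mathbb E\psi'(V_r).$$
This proves (a) and (b), with strictness following from convexity in $\ell$. For $\mathrm H$, use $T_\theta(r)=\|(|V_r|-\epsilon)_+\|_{L^2}$.

For (c), let $Z_r,Z_t$ be the two projections and $U=(V_r-Z_r)/T_\theta(r)$. Since $\langle U,Z_t-Z_r\rangle\le0$,
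$$T_\theta(t)\ge\langle U,V_t-Z_t\rangle\ge T_\theta(r)+(t-r)T_\theta'(r).$$
Equality would make $V_t-Z_t$ a positive multiple of $V_r-Z_r$. Write $\{\rho=0\}=[z_-,z_+]$. Every score is positive exactly above $z_+$ and negative exactly below $z_-$. Thus $\{V_r>z_+\}=\{V_t>z_+\}$ almost surely, which forces $\xi=z_+$. Likewise $\xi=z_-$. Then $\xi=0$, contrary to Assumption 1. ∎

The next lemma holds simultaneously for all losses and all penalty levels.

**Lemma 7.** *For any sequence of problems, there are $\eta_n\to0$ and events $\mathcal E_n$ with probability tending to one on which the following hold for all $\theta$, $\omega$ and $r\le1/\eta_n$.*

*(i) If $v\in K_\omega$, $\|v\|=r$ and $\boldsymbol\xi+Xv\in D_\theta$, then $W(r+\eta_n,\omega)/\sqrt n\ge T_\theta(r)-\eta_n$.*

*(ii) If $W(r,\omega)$ is finite, some $v\in K_\omega\cap B_{r+\eta_n}$ satisfies*
$$\operatorname{dist}(\boldsymbol\xi+Xv,D_\theta)/\sqrt n\le\big(T_\theta(r)-W(r,\omega)/\sqrt n+\eta_n\big)_+.$$

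*Proof.* Fix $0<\eta\le1/4$ and a multiple $\bar r$ of $\eta$. Let $r\le\bar r$ and $j\le\sigma+\bar r+1$ be nonnegative multiples of $\eta$, and suppose $A=K_\omega\cap B_r$ is nonempty. With probability $1-o(1)$, uniformly in $\omega$,
$$\Big|\max_{v\in A}h^Tv-W(r,\omega)\Big|\le\eta\sqrt n,\qquad \sup_{\theta,\ 0\le t\le\bar r}\big|\operatorname{dist}(\boldsymbol\xi+tg,D_\theta)-\sqrt nT_\theta(t)\big|\le\eta\sqrt n.\tag{5}$$

The first bound is Gaussian concentration for an $r$-Lipschitz function. For the second, conditional Jensen shows that the distance from a random variable to $\{Z:\mathbb E\rho(Z)\le\ell\}$ depends only on its law. It is therefore 1-Lipschitz in the quadratic Wasserstein metric. At the empirical law of $z\in\mathbb R^n$, it equals $\operatorname{dist}(z,D_\theta)/\sqrt n$. Finally, the empirical law of $(\xi_i,g_i)$ converges in that metric.

We now apply (4) twice, conditionally on $\boldsymbol\xi$.

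Suppose first that $W(r,\omega)\le j\sqrt n$. Let $\mathcal Z$ be the union of the sets $D_\theta$ with $T_\theta(r)\ge j+4\eta$. Consider
$$\inf_{v\in A,\ \|v\|\ge r-\eta,\ z\in\mathcal Z}\ \max_{\|u\|=1}u^T(\boldsymbol\xi+Xv-z).$$
Its auxiliary value is the infimum of $\|\boldsymbol\xi+\|v\|g-z\|-h^Tv$, which is at least $\eta\sqrt n$ on (5). Thus, with probability $1-o(1)$, no such $v$ has its residual in $\mathcal Z$.

Suppose next that $W(r,\omega)\ge j\sqrt n$. Consider
$$\sup_{\|u\|=1,\ \theta}\ \min_{v\in A}\Big[u^T(\boldsymbol\xi+Xv)-\max_{z\in D_\theta}u^Tz-\sqrt nT_\theta(r)\Big].$$
The last two terms form a single extra real parameter of the outer index. In the auxiliary problem, choose $v$ to maximize $h^Tv$. On (5), this bounds the value by $(2\eta-j)\sqrt n$. The displayed quantity is therefore at most $(3\eta-j)\sqrt n$ with probability $1-o(1)$. By separation of compact convex sets,
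$$\operatorname{dist}(\boldsymbol\xi+XA,D_\theta)\le\sqrt n\,(T_\theta(r)-j+3\eta)_+\quad\text{for all }\theta.$$

For fixed $(r,j)$, the failure events of each kind are nested in $\omega$, so their union also has probability $o(1)$. Take a union bound over the finitely many pairs $(r,j)$.

For a general radius, round it up to the grid. Round $W/\sqrt n$ up for (i), which is trivial if $W/\sqrt n>\sigma+\bar r$. Round it down to the grid for (ii). This gives both statements with error $5\eta$. Let $\eta\to0$ and $\bar r\to\infty$ sufficiently slowly. ∎

Now take $m$ samples, with $m/n\to\gamma\in(0,\infty)$, and fix an outcome in $\mathcal E_m$ for each $n$ in a subsequence. A *limit width on $(r,\infty)$* is a finite function
$$\varphi(t)=\lim W(t,\omega_n)/\sqrt n,\qquad t>r,$$
for some levels $\omega_n$. It is nonnegative, nondecreasing and concave, and the convergence is locally uniform. Using the right derivative, set
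$$d(t)=\varphi(t)\varphi'(t)/t.$$
A pair $(s,q)$ *matches* $\varphi$ at $t$ if $\gamma q=\varphi(t)^2$ and $\gamma s\ge d(t)$.

**Proposition 8.**

*(a) Suppose estimators from $\mathcal A$ have risks tending to $r^2$. Along a further subsequence, there is a limit width on $(r,\infty)$ such that, whenever $\varphi(t)>0$, some pair in the closure of $\mathcal P_t(\mathcal A)$ matches it at $t$.*

*(b) If a pair in $\mathcal P_t(\mathcal A)$ matches a limit width at $t$, then $\limsup R_m^{\mathcal A}\le t^2$. If $\varphi(t)=0$, then $\limsup R_m^{\mathrm S}\le t^2$.*

*Proof.* (a) Let $\omega_n$ be the penalty of the estimator, and let $\theta_n$ consist of its loss function and attained average loss. By optimality, no $v$ with $\Omega(v)<\omega_n$ has its residual in $D_{\theta_n}$. We claim that
$$W(t,\omega_n)/\sqrt m\le T_{\theta_n}(t)+\eta_m\qquad(t\le1/\eta_m).\tag{6}$$

The penalty has only one minimizer on $B_t$. Indeed, the midpoint of two would be interior, which would make both of them global minimizers. If (6) fails, then $W(t,\omega_n)>0$, and hence $\omega_n>\min_{B_t}\Omega$. The concave function $W(t,\cdot)$ is then continuous at $\omega_n$, so (6) also fails at some smaller level. At that level, Lemma 7(ii) gives a point with residual in $D_{\theta_n}$, a contradiction.

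By (6), the monotone functions $W(\cdot,\omega_n)/\sqrt n$ are eventually bounded at each $t>r$. Extract a limit $\varphi$. Together, (6) and Lemma 7(i) give
$$\varphi(t)\le\liminf\sqrt\gamma\,T_{\theta_n}(t),\qquad \varphi(r+)\ge\limsup\sqrt\gamma\,T_{\theta_n}(r).$$
Fix $t$ with $\varphi(t)>0$. Relax $\theta_n$ where necessary so that $\sqrt\gamma\,T_{\theta_n}(t)\to\varphi(t)$. The second inequality is preserved. Convexity of $T_{\theta_n}$ and concavity of $\varphi$ give
$$\liminf\sqrt\gamma\,T_{\theta_n}'(t)\ge\frac{\varphi(t)-\varphi(r+)}{t-r}\ge\varphi'(t).$$
Any limit point of the pairs supplied by Lemma 6(a) matches $\varphi$ at $t$.

(b) Fix $t'>t$. If $\varphi(t)>0$, Lemma 6(a) gives $\theta$ with $\sqrt\gamma\,T_\theta(t)=\varphi(t)$ and $\sqrt\gamma\,T_\theta'(t)\ge\varphi'(t)$. By Lemma 6(c),
$$\sqrt\gamma\,T_\theta(t')>\varphi(t').\tag{7}$$
If $\varphi(t)=0$, then $\varphi\equiv0$, and we take $\theta=(|\cdot|,\mathbb E|V_t|)$. Now $T_\theta(t)=0$, and (7) holds because $\mathbb E|V_t|$ is strictly increasing in $t$.

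Relax $\theta$ to $\theta_1$ and then further to $\theta_2$, so slightly that (7) still holds for $\theta_2$. For large $n$, Lemma 7(ii) gives $v_0\in K_{\omega_n}$ with $\|v_0\|<t'$ and residual in $D_{\theta_1}$. In the first case this follows from $\sqrt\gamma\,T_{\theta_1}(t)<\varphi(t)$. In the second, the residual is within $o(\sqrt m)$ of $D_\theta$ and the loss is Lipschitz.

The convex set $\{v\in K_{\omega_n}:\boldsymbol\xi+Xv\in D_{\theta_2}\}$ contains $v_0$. By Lemma 7(i) and (7), it contains no point of norm $t'$ for large $n$, so it lies in $B_{t'}$.

Any minimizer of $\Omega$ subject to $\boldsymbol\xi+Xv\in D_{\theta_2}$ belongs to this set. For $\mathrm H$, such a minimizer is an H-SVR solution. Otherwise $v_0$ is a Slater point, so the minimizer solves (1) with a multiplier satisfying
$$0\le C\le(\omega_n-\min\Omega)/(\ell_2-\ell_1).\tag{8}$$
Let $t'\downarrow t$. ∎

A bound that holds along a further subsequence of every such sequence of outcomes holds up to $o_P(1)$. We use this without further comment.

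For $\mathrm S$, $\mathrm S_\epsilon$ and $\mathrm H$, the profile together with $(0,0)$ is compact. Enlarging a window increases its mass and energy continuously. Thus, when $\varphi(t)>0$, a matching pair exists exactly when
$$\gamma M_t^{\mathcal A}\big(d(t)/\gamma\big)\le\varphi(t)^2\le\gamma\bar q_t,\tag{9}$$
where $\bar q_t$ is the energy of the family's largest window. For $\mathrm S$, $\bar q_t=\sigma^2+t^2$.

## Appendix B. Proof of Theorem 1

**Sufficiency.** Assume (2). Fix outcomes in the good events of both samples. Since $R_n^{\mathcal A}\le\mathcal R(w_0)$, we may pass to a subsequence with $R_n^{\mathcal A}\to r^2$. Apply Proposition 8(a) at ratio 1 to nearly optimal estimators, and let $t>r$.

If $\varphi(t)>0$, the matching pair has $q=\varphi(t)^2\le\sigma^2+t^2$ and $s\ge d(t)$. By lower semicontinuity, (2) applies to this pair. Hence (9) holds for $\mathrm S$ at ratio $\gamma$. In this case, and also when $\varphi(t)=0$, Proposition 8(b) gives $\limsup R_m^{\mathrm S}\le t^2$. Let $t\downarrow r$.

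**Necessity.** Fix $r>0$ and $(s,q)\in\mathcal P_r(\mathcal A)$. Put
$$\varphi_0(t)=\sqrt q+\frac{rs}{\sqrt q}(t-r).$$
Take $\Sigma=I$, write $v=(x,u)\in\mathbb R\times\mathbb R^{n^2}$, and define
$$\Omega(x,u)=\begin{cases}-x+\|u\|^2,&0\le x\le3r,\ \ \|u\|\le\varphi_0(x)/\sqrt n,\\ \infty,&\text{otherwise.}\end{cases}\tag{10}$$
Its unique minimizer is $(3r,0)$, so Assumption 1 holds.

Every limit width equals $\varphi_0$ on the part of its domain below $3r$. To see this, let $t<3r$ be in that domain. By rotational symmetry in $u$,
$$W(t,\omega_n)/\sqrt n=(1+o(1))\sqrt n\max_{K_{\omega_n}\cap B_t}\|u\|+o(1)\le\varphi_0(t)+o(1).$$
Conversely, $K_{\omega_n}\cap B_{t_1}$ is eventually nonempty for some $t_1<t$. Fix $x\in(t_1,t)$. For large $n$, all points $(x,u)$ with $\|u\|=\varphi_0(x)/\sqrt n$ then lie in $K_{\omega_n}\cap B_t$. Letting $x\uparrow t$ proves the claim.

The levels $\omega_n=1$ give a limit width that $(s,q)$ matches at $r$, with ratio 1. Thus $R_n^{\mathcal A}\le r^2+o_P(1)$. If S-SVR dominates $\mathcal A$ at ratio $\gamma$, Proposition 8(a) and (9) give
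$$\gamma M_t\big(d(t)/\gamma\big)\le\varphi_0(t)^2\qquad(r<t<3r).$$
Letting $t\downarrow r$ and using lower semicontinuity proves (2). ∎

## Appendix C. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By Theorem 1, part (a) follows from Lemma 9(a), and part (c) follows from Lemma 10(b),(c).

For (b), let $\xi$ be symmetric with $|\xi|$ uniform on $\{0,D\}$. Fix $t>0$ and $s>1/2$, and let $D\to\infty$. A window of mass $s$ must have $a=O(1)$ and $b\ge D-O(1)$. Therefore
$$M_t(s)\ge\big(\tfrac12-o(1)\big)D^2.\tag{11}$$
Use the penalty (10) with $r=1$ and the pair $(1,\sigma^2+1)$ of the window $[0,\infty]$. As in Appendix B, $R_n^{\mathrm S}\le1+o_P(1)$.

At $t=\sqrt c$, we have $d(t)/\gamma\ge1/(t\gamma)>1/2$ and $\varphi_0(t)^2=(\frac12+o(1))D^2$. Since $\gamma>1$, (11) shows that (9) fails for a sufficiently large fixed $D$. Proposition 8(a) then excludes any limiting risk below $c$. ∎

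**Proof of Theorem 3.** If $\rho'=\psi_{a,b}$, the score with parameter $\kappa$ is $\vartheta\psi_{a,b'}$, where $\vartheta=\kappa/(1+\kappa)$ and $b'=b+\kappa(b-a)$. Every pair in $\mathcal P_r(\mathrm Q)$ is thus of the form $(\vartheta s,\vartheta^2q)$, where $0<\vartheta\le1$ and $(s,q)$ belongs to a window. For $\gamma\ge\gamma_\star$, Lemma 9(b) with $x=\gamma/\vartheta$ gives
$$\vartheta^2q\ge\frac{\gamma^2}{\gamma_\star}M_r(\vartheta s/\gamma)\ge\gamma M_r(\vartheta s/\gamma).$$
This is (2).

For sharpness, let $\xi$ be symmetric with $|\xi|$ uniform on $\{0,D,(1+\sqrt2)D\}$. Then $\sigma^2=\frac23(2+\sqrt2)D^2$. As $D\to\infty$, a window of fixed mass $s>1/3$ must span one of the two gaps, up to $O(1)$. Either gap contributes energy $(\frac23-o(1))D^2$, so $M_1(s)\ge(\frac23-o(1))D^2$.

If $\gamma<\gamma_\star$, choose $s\in(1/3,1/\gamma)$ with $\gamma s^2(2+\sqrt2)<1$. The profile of the squared loss at $r=1$ contains $\big(\gamma s,\gamma^2s^2(\sigma^2+1)\big)$. This pair violates (2) for large $D$. ∎

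## Appendix D. Proofs of Theorems 4 and 5

**Widths of the quadratic penalty.** Let $\Sigma=\operatorname{diag}(1,\lambda,\ldots,\lambda)$, $\beta_\star=(\beta+o(1))e_1$ and $p/n\to k\in(0,\infty)$. In the coordinates $v=(x,u)$, the set $K_\omega$ is the ellipsoid $(\|\beta_\star\|-x)^2+\|u\|^2/\lambda\le2\omega$. If $2\omega_n\to L\in[0,\infty]$, rotational symmetry in $u$ gives
$$\varphi(t)^2=k\max_x\min\big\{t^2-x^2,\ \lambda(L-(\beta-x)^2)\big\},\qquad t>(\beta-\sqrt L)_+.$$
For $t<\beta$, the maximizer lies in $[0,t)$. Either it is zero and the first term is the smaller, or the two terms are equal. In the latter case, differentiation gives $dx/dt=t/(x+\lambda(\beta-x))$. In both cases,
$$\varphi(t)^2=k(t^2-x^2)>0,\qquad \frac1{d(t)}=\frac1k+\frac{x}{k\lambda(\beta-x)}.\tag{12}$$
Every $x\in[0,t)$ arises from some finite $L$.

**Proof of Theorem 4(a).** Apply Proposition 8 with $p$ as the reference size and $n$ as the sample size. Then $k=\lambda=1$ and $\gamma=\delta$, and (12) becomes
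$$\varphi(t)^2=t^2-(1-d)^2\beta^2,\qquad d=1-x/\beta.$$
If the tuned risks have a limit point $r^2<\beta^2$, then (9) shows that every $t\in(r,\beta)$ satisfies the inequality in (3). This proves the lower bound.

Conversely, suppose that $t<\beta$ satisfies that inequality with some $d$. Then $d>0$ and $(1-d)\beta<t$, so the corresponding limit width exists. It satisfies the first inequality in (9). If the second fails, decrease $d$ until it becomes an equality. The first still holds, since its left side is finite and hence at most $\delta\bar q_t$. Proposition 8(b) gives the upper bound $t^2$.

Finally, $t=\beta$ satisfies (3) with $d=0$, and the null estimator has limiting risk $\beta^2$. ∎

**Justification of Remark 2.** The preceding upper bound uses a nonrandom tube width. For S-SVR, (8) also bounds $C$ by a constant. The objective in (1) is 1-strongly convex, and its average loss is $\|X\|_{\rm op}/\sqrt n$-Lipschitz in $w$. Hence $C\mapsto\hat w$ is Lipschitz with constant $\|X\|_{\rm op}/\sqrt n=O_P(1)$. A finite grid of fixed values of $C$ therefore approximates the tuned risk arbitrarily well. The value $\beta^2$ is approached as $C\to0$ for S-SVR and as $\epsilon\to\infty$ for H-SVR.

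**Proof of Theorems 4(b) and 5(a).** Suppose $(t,d)$ satisfies the inequality in (3) at $\delta$, with $t<\beta$. A minimizing window has mass $s=d/\delta$, and its energy satisfies
$$\frac qs\le\frac{t^2-(1-d)^2\beta^2}{d}\le(2-d)t^2\le2t^2.\tag{13}$$
Let $\delta'>\delta$. Lemma 10(a) gives a window with the same left endpoint, mass $d/\delta'$ and energy at most $q\delta/\delta'$. Thus $(t,d)$ also satisfies (3) at $\delta'$, for both $\mathrm S$ and $\mathrm S_\epsilon$. For $\mathrm H$ with symmetric log-concave noise, use Lemma 10(c), which keeps $b=\infty$. ∎

**Proof of Theorem 4(c).** Use the noise of (11), with $k=\beta=D^2/3$ and $\lambda=1/(k\beta)$. Then $\sigma^2/k=3/2$, and (12) gives
$$\frac1d=\frac1k+\frac{x}{1-x/\beta}.$$
At ratio 1, take $x=1$ and $t^2=2.5/(1-1/k)$. Then $d<1$ and $\varphi(t)^2=\sigma^2+t^2$, so (9) holds. For large $D$, this gives $R_n^{\mathrm S}\le2.501+o_P(1)$.

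At ratio $\gamma=5/4$, suppose that (9) holds at $t^2=2.51$. As $D\to\infty$, we have $1/d=x+o(1)$ uniformly in $x\in[0,t)$. Finiteness in (9) requires $d\le5/4$, so $x\ge0.8-o(1)$. Also, $d/\gamma\ge0.8/t-o(1)>0.504$. Now (11) and (12) give
$$t^2=x^2+\varphi(t)^2/k\ge0.64+\tfrac{15}8-o(1)=2.515-o(1).$$
This is impossible for a sufficiently large fixed $D$. Proposition 8(a) gives the lower bound. ∎

**Proof of Theorem 5(b).** Put $H(x)=\mathbb P(|\xi|>x)$. The hypothesis gives a constant $c_0$ with $H(x-1)\le c_0H(x)$ for all real $x$. Uniformly in $t\le\beta$,
$$\tfrac12H(a)\le\mathbb P(|V_t|>a)\le\mathbb EH(a-\beta|G|)\le c_1H(a),$$
where $c_1=\mathbb Ec_0^{1+\beta|G|}<\infty$. For every $z>0$, the window $[a,\infty]$ therefore satisfies
$$\frac qs\ge\frac{z^2H(a+z)}{2c_1H(a)}\longrightarrow\frac{z^2}{2c_1}\qquad(a\to\infty).$$
Thus $q/s\to\infty$ as $a\to\infty$, uniformly in $t\le\beta$.

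A window that certifies $t<\beta$ in (3) has mass at most $1/\delta$. This forces $a\to\infty$ as $\delta\to\infty$, contradicting (13). Hence $\overline R^{\mathrm H}(\delta)=\beta^2$ for large $\delta$.

If $\delta<1-\sigma^2/\beta^2$, take $d=\delta$ and the window $[0,\infty]$. The inequality in (3) then holds for $t^2=(1-\delta)\beta^2+\delta\sigma^2/(1-\delta)<\beta^2$. ∎

## Appendix E. Technical lemmas

Fix $r>0$, and write $V=V_r$ and $M=M_r$. The variable $|V|$ has a smooth positive density on $[0,\infty)$.

**Lemma 9 (Splitting a window).** *For every noise law, and for $s>0$ with $xs\le1$:*

*(a) $M(xs)\ge xM(s)$ if $x\ge2$.*

*(b) $M(xs)\ge x^2M(s)/\gamma_\star$ if $x\ge\gamma_\star$.*

*Proof.* Fix a window $[a,b]$ of mass $xs$ and energy $q$.

*Step 1: disjoint subwindows.* For a window $I$, put $Y_I=\int_I\mathbf 1\{|V|>t\}\,dt$. Its energy is $\mathbb EY_I^2$. If $I=[a_1,b_1]$ and $J=[a_2,b_2]$ with $b_2\le a_1$, then
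$$\mathbb EY_IY_J=(b_2-a_2)\mathbb EY_I,\qquad \mathbb EY_J^2\le(b_2-a_2)^2\bar F(a_2),\qquad \bar F(b_1)\mathbb EY_I^2\le(\mathbb EY_I)^2.$$
The last inequality uses $Y_I\le b_1-a_1$ and $\mathbb EY_I\ge(b_1-a_1)\bar F(b_1)$, and is trivial if $b_1=\infty$. If both windows have mass $s$, it follows that
$$\mathbb EY_IY_J\ge M(s)\sqrt{\bar F(b_1)/\bar F(a_2)}.$$

Write $x=k+\tau$, with $k$ an integer and $0\le\tau<1$. For $1\le i\le k$, take the subwindow on which $(\bar F(t)-\bar F(b))/s\in[i-1+\tau,i+\tau]$. The variables $Y$ of these subwindows sum to at most $Y_{[a,b]}$. Expanding the square of their sum gives
$$\frac q{M(s)}\ge B_k(\tau):=k+2\sum_{1\le i<j\le k}\sqrt{\frac{i-1+\tau}{j+\tau}}.\tag{14}$$
For $k\ge2$, keeping only the term $(i,j)=(1,2)$ gives $B_k(\tau)\ge k+2\sqrt{\tau/(2+\tau)}\ge k+\tau$. This proves (a).

*Step 2: part (b) for $x\ge3$.* Since $1/\gamma_\star<0.38$, it suffices to show that $B_k(\tau)\ge0.38(k+\tau)^2$ for $k\ge3$. The left side is concave in $\tau$ and the right side is convex, so we need only check $\tau=0$ and $\tau=1$.

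Directly, $B_3(0)>4.15>3.42$ and $B_3(1)>6.56>6.08$. For $k\ge4$, we have $B_k(0)=B_{k-1}(1)+1$ and
$$B_k(1)-B_{k-1}(1)=1+2\sum_{i=1}^{k-1}\sqrt{\frac i{k+1}}\ge1+\frac43(k-1)\sqrt{\frac{k-1}{k+1}}\ge k\ge0.38(2k+1).$$
Induction proves the claim.

*Step 3: part (b) for $\gamma_\star\le x<3$.* Here we use all subwindows of mass $s$, including overlapping ones. Change variables to
$$y=3(\bar F(t)-\bar F(b))/(xs)\in(0,3].$$
These subwindows become the intervals of length $l=3/x\in(1,1.14)$. Let $\nu$ be the image of the measure $\sqrt{\bar F(t)/M(s)}\,dt$. By Minkowski's inequality, each such interval has $\nu$-mass at least 1.

The kernel $K(y,y')=\min(y,y')/\sqrt{yy'}$ is positive semidefinite. It does not decrease when the same positive constant is added to both arguments. Since $q=\iint_{[a,b]^2}\min(\bar F(t),\bar F(t'))\,dt\,dt'$, we get
$$q/M(s)\ge\iint K\,d\nu\,d\nu.$$
Put $U(y)=\max\{K(y,1),K(y,2)\}$. The ratio of these two terms lies in $[2^{-1/2},2^{1/2}]$, so their sum is at least $(1+2^{-1/2})U(y)$. Apply Cauchy–Schwarz for $K$ to $\nu$ and the measure with unit atoms at 1 and 2, whose energy is $2+\sqrt2$. This gives
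$$\frac q{M(s)}\ge\frac{2+\sqrt2}4\Big(\int U\,d\nu\Big)^2.\tag{15}$$
It remains to prove that $\int U\,d\nu\ge2/l$.

For $\alpha\in(0,1)$, let $\Lambda_\alpha=\{y\in(0,3]:\nu([y,3])\in\alpha+\mathbb Z\}$. This set is locally finite and meets every closed interval of length $l$ in $(0,3]$. Moreover,
$$\int U\,d\nu=\int_0^1\sum_{y\in\Lambda_\alpha}U(y)\,d\alpha.$$
Let $y_1$ be the smallest point of $\Lambda_\alpha$ in $[3-l,3]$, and let $y_2$ be the next point below it. Then $y_1-l\le y_2<3-l$. We use the inequalities $l(3-l)\ge2$ and $l(3-2l)\le1$.

Suppose first that $y_2\le l$. Then $y_1\in[3-l,2l]$ and $y_2\in[3-2l,l]$, so
$$U(y_1)+U(y_2)\ge l^{-1/2}+\sqrt{3-2l}\ge\frac{3-l}2+\sqrt{3-2l}\ge\frac2l.$$
For the last inequality, the difference of the two sides is concave, vanishes at $l=1$ and is positive at $l=1.14$.

Otherwise $y_2=l+e$ with $0<e<1$. There is then a third point $y_3\in[e,y_2)$, and
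$$U(y_1)\ge(l+e/2)^{-1/2}\ge l^{-1/2}-e/4,$$
$$U(y_2)\ge(l+e)^{-1/2}\ge l^{-1/2}-e/2,$$
$$U(y_3)\ge\min\{\sqrt e,\,2^{-1/4}\}\ge3e/4.$$
The sum is at least $2l^{-1/2}\ge2/l$. Thus (15) gives $q/M(s)\ge(2+\sqrt2)x^2/9$. ∎

**Lemma 10 (Shrinking a window).** *Let $[a,b]$ have mass $s$ and energy $q$, and let $0<s'<s$. It contains a window of mass $s'$ and energy at most $qs'/s$ in each of the following cases:*

*(a) $q\le2r^2s$;*

*(b) the noise is a scale mixture of centered Gaussians;*

*(c) the noise is symmetric and log-concave.*

*The left endpoint can be kept in (a) and (b), and the right endpoint can be kept in (c).*

*Proof.* Let $\chi=-\bar F'/\bar F$ be the hazard rate. The function
$$b'\mapsto s(a,b')-\frac sq\,q(a,b')=\int_a^{b'}\Big[\chi(t)-\frac{2s}q(t-a)\Big]\bar F(t)\,dt$$
vanishes at $a$ and $b$. For (a) and (b), it therefore suffices to show that the bracket can change sign only from positive to negative.

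(a) We have
$$\mathbb P(\xi+rG>t)=\frac1{r\sqrt{2\pi}}\,\mathbb E\int_0^\infty e^{-(t+y-\xi)^2/(2r^2)}\,dy,$$
and the same formula holds for $-\xi$. Hence $e^{t^2/(2r^2)}\bar F(t)$ is a positive mixture of exponentials in $t$, and is log-convex. Thus $\chi'\le1/r^2\le2s/q$, and the bracket is nonincreasing.

(b) For $t>0$, polar coordinates give Craig's formula
$$\mathbb P(|G|>t)=\frac2\pi\int_0^{\pi/2}e^{-t^2/(2\sin^2\alpha)}\,d\alpha.$$
Since $V$ is also a Gaussian scale mixture, $y\mapsto\bar F(\sqrt y)$ is log-convex. Thus $\chi(t)/t$ is nonincreasing, and so is $\chi(t)/(t-a)$ for $t>a$.

(c) The density of $|V|$ is log-concave, and hence so is $\bar F$. Put $I=\int_a^b\bar F$. Since $\chi$ is nondecreasing, $s\ge\chi(a)I$. Log-concavity also gives
$$\bar F(a)q=2\iint_{y,z\ge0,\ y+z\le b-a}\bar F(a)\bar F(a+y+z)\,dy\,dz\le2I^2,$$
because the integrand is at most $\bar F(a+y)\bar F(a+z)$. Consequently,
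$$\frac{\partial}{\partial a}\frac{q(a,b)}{s(a,b)}=\frac{\chi(a)\bar F(a)q-2Is}{s^2}\le0.$$
Raise $a$ until the mass is $s'$. ∎
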